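# A Short Proof of Estimation Consistency in High-dimensional Subgroup Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subgroup regression lets the effects of primary predictors vary with a set of auxiliary predictors. Jiang et al. (2025) estimated the coefficient matrix under row and column group Lasso penalties, and their main theorem bounds the error in terms of a quantity $b_1$ that serves as the sparsity of the estimator. In this article, we derive that bound from one projection and one union bound. The proof needs only a lower sparse eigenvalue, gives a smaller failure probability, and reduces the dependence on the number of active rows and columns from quadratic to square root. The statement itself needs a correction. Read literally, its conditions cannot hold. If they are required only for large samples, it is false, because the formula for $b_1$ need not bound the sparsity. We prove both facts, and therefore state the sparsity requirement explicitly. We also show that a deterministic condition on the constraint radius can replace it.

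*Key words and phrases:* Group Lasso; High-dimensional regressions; Orthogonal projection; Sparse eigenvalue; Subgroup analysis.

## 1. Introduction

The association between a response and its predictors often differs across subjects. Jiang et al. (2025) described such differences through interactions between primary and auxiliary predictors, and formed subgroups by clustering the fitted coefficients. Their main result, Theorem 1, bounds the estimation error of the interaction matrix, and their clustering guarantee builds on it.

Two lines of research are relevant to such a bound. The first takes the penalty large enough to dominate the noise, confines the error to a cone, and controls the design over that cone. Huang and Zhang (2010) treated the group Lasso in this way, and the eigenvalue condition of Jiang et al. (2025) is modeled on theirs. Davoudabadi et al. (2026) recently studied a related interaction model under a cone condition. The second line uses the sparsity of the estimator directly. Notably, Raskutti et al. (2011) analyzed least squares over an $L_0$-ball by controlling the noise on every small set of design columns.

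In this article, we follow the second line. The error is supported on some set of columns, so only the projection of the noise onto their span matters. The penalty does not have to dominate the noise, and enters only through the triangle inequality. The ingredients are known. The projection argument is that of Raskutti et al. (2011), the weighted union bound is standard in model selection (Birgé and Massart, 2001), and the Gaussian averaging step is as in Hsu et al. (2012). Our contribution is to show that they suffice for this estimator, and to determine what the theorem must assume.

Two points delimit our claims. First, Jiang et al. (2025) attribute to their Lemma S1 the assertion that the optimizer has at most $b_1$ nonzero entries. We show that this assertion can fail, and the error bound with it. Our non-vacuous versions of the theorem thus carry one condition absent from the printed list. Second, we work from the accepted manuscript, SS-2023-0075, and have not seen its supplement. Our comparisons concern the conditions, conclusions and description of the proof in its main text. We know of no other proof of the theorem.

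We proceed as follows. Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives a short discussion. The proofs are in the Appendix, where Section A.1 contains the whole of the main argument.

## 2. Model and Penalized Formulation

### 2.1 Model

We observe $n$ i.i.d. samples from

$$
Y_i=X_i^\top\Theta_0Z_i+\epsilon_i,\qquad X_i\in\mathbb R^p,\quad Z_i\in\mathbb R^q,\quad X_{i1}=Z_{i1}=1 .
$$

Let $W\in\mathbb R^{n\times pq}$ have rows $(Z_i\otimes X_i)^\top$, so that $Y=W\mathrm{vec}(\Theta_0)+\epsilon$. We identify a matrix with its vectorization, so all norms are entrywise. Let $S_r$ and $S_c$ index the nonzero rows and columns of $\Theta_0$, and write

$$
g_r=|S_r|,\qquad g_c=|S_c|,\qquad g=g_r+g_c,\qquad d_0=\|\Theta_0\|_0 .
$$

### 2.2 Penalized optimization

The estimator $\widehat\Theta$ is any minimizer of $\mathcal L+\mathcal R$ subject to $\|\Theta\|_2\le\psi_1$ and $\|\Theta\|_1\le\psi_2$, where

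$$
\mathcal L(\Theta)=\frac1{2n}\|Y-W\mathrm{vec}(\Theta)\|_2^2,\qquad
\mathcal R(\Theta)=\lambda_r\sqrt q\sum_{j=1}^p\|\Theta_{j\cdot}\|_2+\lambda_c\sqrt p\sum_{k=2}^q\|\Theta_{\cdot k}\|_2 .
$$

We adopt three conventions implicit in Jiang et al. (2025). The radii are large enough that $\Theta_0$ is feasible. We have $p,q\ge2$, since their probability bound is otherwise negative. Finally, $\Theta_0\ne0$, since Condition (A3) below is otherwise undefined.

## 3. Asymptotic Theory

### 3.1 Parameter estimation consistency

Let $\rho_-(\omega)$ and $\rho_+(\omega)$ be the minimum and maximum of $\|Wu\|_2^2/(n\|u\|_2^2)$ over $0<\|u\|_0\le\omega$. Let $U$ be the uniformity of $\widehat\Theta$, that is, its smallest nonzero absolute entry divided by its largest, with $U=1$ if $\widehat\Theta=0$. Put

$$
b_1=\left\{\frac{\psi_2(U^{1/2}+U^{-1/2})}{2\psi_1}\right\}^2,\qquad r_n=\sqrt{\frac{b_1\log(pq)}n}.
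$$

The conditions of Jiang et al. (2025) are as follows, where (A4) is our reading of the tuning requirement inside their theorem.

(A1) The variables $X_i$, $Z_i$ and $\epsilon_i$ are independent and sub-Gaussian, with $\mathbb E\exp(u\epsilon_i)\le\exp(\sigma^2u^2/2)$ for some $\sigma>0$ and all real $u$.

(A2) We have $\|\Theta_0\|_2\le d_2<\infty$ and $d_0\le b_1$.

(A3) For some $s\ge d_0+2b_1$, we have $\rho_-(s)\ge\epsilon_0>0$ and

$$
\frac{\sqrt{\{\rho_+(s)-\rho_-(2s-d_0)\}\{\rho_+(s-d_0)-\rho_-(2s-d_0)\}}}{\rho_-(s)}
\le\frac{\min(\lambda_r\sqrt q,\lambda_c\sqrt p)}{3(\lambda_r\sqrt q\,g_r+\lambda_c\sqrt p\,g_c)} .
$$

(A4) Both $\lambda_r/\sqrt{b_1\log(p)/(qn)}$ and $\lambda_c/\sqrt{b_1\log(q)/(pn)}$ lie in $[c_1,c_2]$, for constants $0<c_1<c_2$.

Their theorem requires (A3) almost surely, and asserts that

$$
\|\widehat\Theta-\Theta_0\|_2\le C(g_r^2+g_c^2+1)^{1/2}(g_r+g_c)\,r_n \tag{3.1}
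$$

with probability at least $1-12p^{-b_1}-12q^{-b_1}$. We treat (A2) to (A4) as properties of the realized sample, which covers both the almost sure and the high probability readings. Our first result needs none of these three.

**Theorem 1.** *Suppose Condition (A1) holds. For each $t>0$, there is an event $\mathcal E_t$ of probability at least $1-e^{-t}$ on which*

$$
\|\widehat\Theta-\Theta_0\|_2\le4\sigma\sqrt{\frac{2\widehat d\log(pq)+t}{n\rho_-(\widehat d)}}+\frac{2(\lambda_r\sqrt{qg_r}+\lambda_c\sqrt{pg_c})}{\rho_-(\widehat d)},
$$

*whenever $\widehat d=\|\widehat\Theta-\Theta_0\|_0\ge1$ and $\rho_-(\widehat d)>0$. The event does not depend on $\lambda_r,\lambda_c,\psi_1$ or $\psi_2$.*

To obtain (3.1), we give $b_1$ its intended role, with a factor of two to spare:

(S) The optimizer satisfies $\|\widehat\Theta\|_0\le2b_1$.

**Corollary 1.** *Suppose Condition (A1) holds, and fix $b>0$. With probability at least $1-(pq)^{-b}$, if $b_1\ge b$ and Conditions (A2) to (A4) and (S) hold, then*

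$$
\|\widehat\Theta-\Theta_0\|_2\le\left(\frac{11\sigma}{\sqrt{\epsilon_0}}+\frac{2c_2}{\epsilon_0}\sqrt{g_r+g_c}\right)r_n . \tag{3.2}
$$

The number $b$ allows $b_1$ to depend on the data. When $b_1$ is nonrandom, as the probability attached to (3.1) presupposes, we take $b=b_1$. Then (3.2) implies (3.1) with $C=11\sigma/\sqrt{\epsilon_0}+2c_2/\epsilon_0$, and with the smaller failure probability $(pq)^{-b_1}$. The proof does not use the tails of the predictors, the bound $d_2$, the constant $c_1$, or the displayed inequality in (A3).

### 3.2 Sparsity of the optimizer

We next examine Condition (S). Uniformity is linked to sparsity by the classical Pólya–Szegő inequality; see Yin et al. (2014) for the use of uniformity in sparse recovery.

**Lemma 1.** *The optimizer satisfies*

$$
\|\widehat\Theta\|_0^{1/2}\,\|\widehat\Theta\|_2\le\tfrac12(U^{1/2}+U^{-1/2})\|\widehat\Theta\|_1\le\sqrt{b_1}\,\psi_1 .
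$$

Hence (S) holds when $\|\widehat\Theta\|_2\ge\psi_1/\sqrt2$. It also holds automatically if $\psi_2/\psi_1$ in the definition of $b_1$ is replaced by

$$
\max\{\psi_2/\psi_1,\ \|\widehat\Theta\|_1/\|\widehat\Theta\|_2\},
$$

with $0/0=0$. With this corrected definition, Corollary 1 holds under (A1) to (A4) alone. However, separate upper bounds on two norms do not bound their ratio, and the next result shows that some correction is unavoidable.

**Proposition 1.** *(a) For i.i.d. observations and any fixed $n$, Conditions (A2) and (A3) cannot both hold almost surely.*

*(b) There is a model satisfying (A1), with $p,q,\Theta_0,\psi_1,\psi_2,s,\epsilon_0,c_1,c_2$ independent of $n$ and $p=q>24$, for which the following holds almost surely. Conditions (A2) to (A4) hold for all large $n$, and $b_1\to3/2$. Yet $\widehat\Theta$ converges to a matrix with no zero entry, while $d_0=1$.*

By (a), the literal statement of Jiang et al. (2025) is true only vacuously. In (b), the right side of (3.1) tends to zero and the left side does not, whatever the constant $C$. Thus (S) cannot simply be deleted from Corollary 1. It can, however, be exchanged for a condition that does not involve the optimizer.

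**Proposition 2.** *Suppose $s$ is an integer. Corollary 1 remains true with (S) replaced by $\psi_1\le\sqrt g\,\|\Theta_0\|_2$, and with the right side of (3.2) replaced by $(180\sigma/\sqrt{\epsilon_0}+12c_2/\epsilon_0)\sqrt g\,r_n$.*

This supplementary result keeps the original $b_1$. It is the only positive result here that uses the displayed inequality in (A3).

## 4. Discussion

The rate in (3.1) comes from the sparsity of the optimizer and a lower sparse eigenvalue. In Theorem 1, the penalty contributes only a bias term, and the overlap between rows and columns causes no difficulty. The same proof applies to any penalty satisfying $\mathcal R(\Theta_0)-\mathcal R(\Theta)\le L\|\Theta-\Theta_0\|_2$. It also applies to any iterate of an algorithm whose objective value is at most that of $\Theta_0$.

The example in Proposition 1(b) has fixed dimensions and collinear predictors, both of which the stated conditions allow. We leave open which further design conditions would give (3.1) for arbitrarily large radii without (S).

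## Appendix: Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

*Step 1: The noise.* Condition on $W$. For $S\subset\{1,\ldots,pq\}$, let $P_S$ be the orthogonal projection onto the span of the columns of $W$ indexed by $S$. Let $z\sim N(0,I_n)$ be independent of the data. Integrating first in $z$ gives the equality below, and integrating first in $\epsilon$ gives the next inequality:

$$
\mathbb E\exp\left(\frac{\|P_S\epsilon\|_2^2}{4\sigma^2}\right)
=\mathbb E\exp\left(\frac{z^\top P_S\epsilon}{\sqrt2\,\sigma}\right)
\le\mathbb E\exp\left(\frac{\|P_Sz\|_2^2}4\right)\le2^{|S|/2}.
$$

Let $\mathcal E_t$ be the event that

$$
\|P_S\epsilon\|_2\le2\sigma\sqrt{2|S|\log(pq)+t}\qquad\text{for all nonempty }S. \tag{A.1}
$$

There are at most $(pq)^k$ sets of size $k$, and $pq\ge4$. Markov's inequality therefore gives

$$
\Pr(\mathcal E_t^c)\le e^{-t}\sum_{k\ge1}\{\sqrt2/(pq)\}^k\le e^{-t}.
$$

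*Step 2: The error.* Put $\Delta=\widehat\Theta-\Theta_0$, $x=\|W\Delta\|_2/\sqrt n$ and $L=\lambda_r\sqrt{qg_r}+\lambda_c\sqrt{pg_c}$. By the triangle and Cauchy–Schwarz inequalities,

$$
\mathcal R(\Theta_0)-\mathcal R(\widehat\Theta)\le\lambda_r\sqrt q\sum_{j\in S_r}\|\Delta_{j\cdot}\|_2+\lambda_c\sqrt p\sum_{k\in S_c}\|\Delta_{\cdot k}\|_2\le L\|\Delta\|_2 .
$$

Comparing the objective at $\widehat\Theta$ and at $\Theta_0$ then yields

$$
x^2/2\le\epsilon^\top W\Delta/n+L\|\Delta\|_2 . \tag{A.2}
$$

Let $S$ be the support of $\Delta$, and let $\rho=\rho_-(\widehat d)$. Then $\epsilon^\top W\Delta=(P_S\epsilon)^\top W\Delta\le\sqrt n\,x\|P_S\epsilon\|_2$, and $\|\Delta\|_2\le x/\sqrt\rho$. Substituting both in (A.2) and dividing by $x>0$, we obtain

$$
\|\Delta\|_2\le\frac x{\sqrt\rho}\le\frac{2\|P_S\epsilon\|_2}{\sqrt{n\rho}}+\frac{2L}\rho .
$$

Together with (A.1), this proves Theorem 1. $\square$

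For Corollary 1, take $t=b\log(pq)$ and suppose $\Delta\neq0$. By (S), $\widehat d\le d_0+2b_1\le\min(s,3b_1)$. Hence $\rho_-(\widehat d)\ge\epsilon_0$ and $2\widehat d\log(pq)+t\le7b_1\log(pq)$. By (A4),

$$
L\le c_2\sqrt{b_1/n}\,\big(\sqrt{g_r\log p}+\sqrt{g_c\log q}\big)\le c_2\sqrt g\,r_n . \tag{A.3}
$$

Since $4\sqrt7<11$, Theorem 1 gives (3.2). $\square$

### A.2 Proof of Lemma 1

Suppose $k=\|\widehat\Theta\|_0\ge1$, and let $a$ and $A$ be the smallest and largest nonzero absolute entries. Summing $(y-a)(A-y)\ge0$ over the nonzero absolute entries $y$ gives

$$
(a+A)\|\widehat\Theta\|_1\ge\|\widehat\Theta\|_2^2+kaA\ge2\sqrt{kaA}\,\|\widehat\Theta\|_2 .
$$

As $U=a/A$, this is the first inequality. The second follows from $\|\widehat\Theta\|_1\le\psi_2$. $\square$

### A.3 Proof of Proposition 1

*Part (a).* The two conditions give $s\ge3$, so $\rho_-(2)\ge\epsilon_0$. Let $y$ be a point in the support of $X_{12}$. With positive probability, $|X_{i2}-y|<\sqrt{\epsilon_0}$ for all $i\le n$. On this event, the matrix with $\theta_{11}=-y$, $\theta_{21}=1$ and zeros elsewhere shows that

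$$
\rho_-(2)\le\frac{\sum_i(X_{i2}-y)^2}{n(1+y^2)}<\epsilon_0 .
$$

*Part (b).* Let $\mu=10^{-3}$, fix an integer $m>4\mu^{-4}$, and put $h=m\mu$ and $p=q=m+1$. For independent standard normal $\xi_1,\ldots,\xi_m$ with average $\bar\xi$, let

$$
X=(1,\ \mu+\xi_1-\bar\xi,\ \ldots,\ \mu+\xi_m-\bar\xi)^\top .
$$

The last $m$ coordinates sum to $h$. Let $Z$ be an independent copy of $X$, and let the error be an independent standard normal. Let $\Theta_0$ have the single nonzero entry $\theta_{11}=1$, and take $\lambda_r=\lambda_c=\sqrt{\log(p)/(pn)}$. Then $\mathcal R=\sqrt{\log(p)/n}\,N$, where the norm $N$ does not depend on $n$. Define the affine space

$$
\mathcal A=\{\Theta:X^\top\Theta Z=1\text{ almost surely}\}.
$$

*Step 1: The norm $N$ has a unique minimizer $\Theta_*$ on $\mathcal A$, and all its entries are positive.* Both $N$ and $\mathcal A$ are invariant under permutations of the last $m$ rows and of the last $m$ columns. By averaging, some minimizer $\Theta_*$ has a corner entry $a$, a common value $r$ in the rest of the first row, a common value $c$ in the rest of the first column, and a common value $w$ elsewhere. For matrices of this form, $X^\top\Theta Z$ equals $\ell=a+hr+hc+h^2w$, and

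$$
N=\sqrt{a^2+mr^2}+m\sqrt{c^2+mw^2}+m\sqrt{r^2+mw^2}.
$$

Let $\gamma=N(\Theta_*)>0$. By homogeneity, $N-\gamma\ell\ge0$ on $\mathbb R^4$, with equality at $\Theta_*$. The right derivatives of $N$ in $a,r,c,w$ at $\Theta_*$ are thus at least $\gamma,\gamma h,\gamma h,\gamma h^2$, respectively. In particular they are positive, so $a,r,c,w\ge0$.

The choice $(0,0,0,h^{-2})$ shows that $\gamma\le2/(\mu^2\sqrt m)<1$. If $w=0$, then $\gamma\ge a+m(c+r)\ge\ell=1$, a contradiction. So $w>0$.

If $c=0$, or if exactly one of $a$ and $r$ is zero, the derivative in that variable vanishes, which is impossible. If $a=r=0$, the right derivative in $r$ gives $\sqrt m\ge\gamma h$, while stationarity in $w$ gives $\gamma h^2=\partial N/\partial w\ge m^{3/2}$. These imply $h\ge m$, which is false. Hence all four values are positive.

If $\Theta'$ is another minimizer, so is $(\Theta'+\Theta_*)/2$, and equality holds in the triangle inequality for every term of $N$. Each row of $\Theta'$ is then a multiple of the same row of $\Theta_*$. Equality for the second column makes these multiples equal, and membership in $\mathcal A$ makes them one.

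*Step 2: Convergence.* Fix the ratio $\psi_2/\psi_1$ so that the formula for $b_1$ equals $3/2$ at the uniformity of $\Theta_*$. Take both radii large enough that $\Theta_0$ and $\Theta_*$ are interior feasible points.

By the strong law, almost surely $\mathcal L(\Theta)-\mathcal L(\Theta_0)\to\mathbb E(X^\top\Theta Z-1)^2/2$ uniformly on the compact feasible set. Also $\mathcal R\to0$ uniformly there. So every limit point $\bar\Theta$ of $\widehat\Theta$ lies in $\mathcal A$.

Along a subsequence converging to $\bar\Theta$, the matrix $\widehat\Theta+\Theta_*-\bar\Theta$ is eventually feasible. It has the same loss as $\widehat\Theta$, because almost surely all members of the finite-dimensional space $\mathcal A$ give the same fitted values. Thus $N(\widehat\Theta)\le N(\widehat\Theta+\Theta_*-\bar\Theta)$, and in the limit $N(\bar\Theta)\le N(\Theta_*)$. By Step 1, $\widehat\Theta\to\Theta_*$. As $\Theta_*$ has no zero entry, $b_1\to3/2$.

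*Step 3: The conditions.* Eventually $1\le b_1\le2$. Then (A2) holds with $d_2=1$, (A4) holds with $c_1=1/2$ and $c_2=1$, and $s=5$ satisfies $s\ge d_0+2b_1$.

The matrix $\Sigma=\mathbb E(XX^\top)$ is entrywise within $\mu$ of the identity. Since $W^\top W/n\to\Sigma\otimes\Sigma$, the matrix $W^\top W/n$ is eventually entrywise within $3\mu$ of the identity. By Gershgorin's theorem, $|\rho_\pm(\omega)-1|\le0.027$ for $1\le\omega\le9$. The left side of the display in (A3) is then at most $0.054/0.973$, and its right side is $1/6$. So (A3) holds with $\epsilon_0=1/2$. $\square$

### A.4 Proof of Proposition 2

We use the block decomposition of Candès et al. (2006), with the eigenvalue bound on cross terms as in Huang and Zhang (2010). Work on $\mathcal E_t$ with $t=b\log(pq)$, and keep $\Delta$, $x$ and $L$ from Section A.1. Let $T$ be the support of $\Theta_0$, and now put $\rho=\rho_-(s)$.

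We have $\Delta_{T^c}=\widehat\Theta_{T^c}$ and $\|\widehat\Theta\|_1\le\psi_2\le\sqrt{b_1}\psi_1$. So Lemma 1 gives

$$
\|\Theta_0\|_2\|\Delta_{T^c}\|_1\le(\|\widehat\Theta\|_2+\|\Delta_T\|_2)\|\Delta_{T^c}\|_1\le\sqrt{b_1}\,\psi_1(\|\Delta_{T^c}\|_2+\|\Delta_T\|_2).
$$

The condition on $\psi_1$ then yields $\|\Delta_{T^c}\|_1\le\sqrt{2gb_1}\|\Delta\|_2$.

Order $T^c$ by decreasing absolute entries of $\Delta$, and cut it into blocks of size $l=\lceil2b_1\rceil$, the last possibly smaller. Adjoin $T$ to the first block, and write $\Delta=\sum_iu_i$ accordingly. Then $d_0+l\le\min(s,4b_1)$, and

$$
\sum_{i\ge2}\|u_i\|_2\le\|\Delta_{T^c}\|_1/\sqrt l\le\sqrt g\,\|\Delta\|_2 .
$$

The matrix $W^\top W/n-\rho_-(2s-d_0)I$ is positive semidefinite on the union of any two blocks, and the right side of the display in (A3) is at most $1/(3g)$. The Cauchy–Schwarz inequality for this matrix gives $|u_i^\top W^\top Wu_j|/n\le\rho\|u_i\|_2\|u_j\|_2/(3g)$ for $i\ne j$. As $g\ge2$,

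$$
x^2\ge\rho\left(1-\frac{g+2\sqrt g}{3g}\right)\|\Delta\|_2^2\ge\frac\rho6\|\Delta\|_2^2 .
$$

The second factor under the square root in (A3) is the smaller one, so $\rho_+(s-d_0)\le\rho_-(2s-d_0)+\rho/6\le7\rho/6$. Hence $\sum_{i\ge2}\|Wu_i\|_2/\sqrt n\le\sqrt{7g}\,x$. By the triangle inequality,

$$
\sum_{i\ge1}\|Wu_i\|_2/\sqrt n\le(1+2\sqrt{7g})x\le6\sqrt g\,x .
$$

By (A.1), $\|P_S\epsilon\|_2/\sqrt n\le6\sigma r_n$ for each block $S$, so $\epsilon^\top W\Delta/n\le36\sigma\sqrt g\,r_nx$. Now (A.2) gives $x\le72\sigma\sqrt g\,r_n+2L\sqrt{6/\rho}$. The result follows from $\|\Delta\|_2\le x\sqrt{6/\rho}$, $\rho\ge\epsilon_0$, (A.3) and $72\sqrt6<180$. $\square$
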